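\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\rmt}{{\rm T}}
\newcommand{\rmf}{{\rm F}}
\newcommand{\rme}{{\rm e}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\ci}{\mathcal I}
\newcommand{\cj}{\mathcal J}
\newcommand{\ct}{\mathcal T}
\newcommand{\AF}{\|\mathbf A\|_{\rm F}^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{Sharp residual bounds for the doubly stochastic block Gauss--Seidel algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the doubly stochastic block Gauss--Seidel algorithm of Du and Sun for consistent linear systems of any rank. The step size may be any fraction $1-\delta$ of a threshold that does not shrink with the smallest singular value. We prove that the expected squared residual converges exponentially, with a prefactor that depends only on $\delta$. We also prove a bound of order $\delta^{-3/2}/k$ for the $k$th iterate that contains no condition number. Examples show that this bound is optimal, up to an absolute constant, for every $k$ and every $\delta$. The best previous bound of this kind, due to Schliserman and Koren, has order $\delta^{-3}/k$ and applies to symmetric update matrices. Our bounds answer their question on the exact dependence on the step size in the case of quadratic losses under interpolation. An extension to inconsistent systems is included.
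\end{abstract}

\section{Introduction}

Many randomized solvers for the linear system
\begin{equation}\label{lineq}
\mbf{Ax}=\mbf b,\quad \mbf A\in\R^{m\times n},\quad \mbf b\in\R^m,
\end{equation}
sample a small part of $\mbf A$ in each iteration. This part is a row in the randomized Kaczmarz (RK) algorithm \cite{SV}, a column in the randomized Gauss--Seidel algorithm \cite{LL}, and an entry in the doubly stochastic Gauss--Seidel (DSGS) algorithm \cite{RHRL}. The doubly stochastic block Gauss--Seidel (DSBGS) algorithm of Du and Sun \cite{DS} contains all three. It divides $\mbf A$ into $s\times t$ blocks and samples one block at a time (see Algorithm 1 in \S2).

Let $\sigma_1\ge\cdots\ge\sigma_r>0$ be the nonzero singular values of $\mbf A$. Du and Sun proved two mean square results for consistent systems. Their bound for the error \cite[Theorem 8]{DS} needs full column rank. Their bound for the residual \cite[Theorem 11]{DS} allows any rank, but the admissible step size is proportional to $\sigma_r^2$, so the number of iterations is proportional to $\sigma_r^{-4}$. More general sampling schemes were studied in \cite{DS2,HX}. The general residual bound of Han and Xie \cite[Theorem 4.10]{HX} has the same dependence on $\sigma_r$. All these bounds become uninformative as $\sigma_r\to0$.

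Bounds for the last iterate that do not involve $\sigma_r$ have been studied for RK and for stochastic gradient descent (SGD); see, for example, \cite{VPF,ASSK,DD1}. Derezi\'nski and Dong \cite{DD2} obtained the optimal order $1/k$ for RK, from a theorem on random positive semidefinite contractions. Schliserman and Koren \cite{SK} treated SGD with any step size $\alpha\in(0,2)$ on $1$-smooth convex quadratics with a common minimizer. They proved the bound $O(1/(\alpha(2-\alpha)^3k))$ and left the exact dependence on $2-\alpha$ open. These results concern symmetric update matrices. When $t>1$, the update matrices of DSBGS are in general nonsymmetric, and their norms can be arbitrarily large.

{\it Main contributions}. We consider all step sizes $0<\alpha<2/\omega$, where $\omega$ is an explicit number that can be taken to be at most $\min\{t,r\}$. Put $\delta=1-\alpha\omega/2$, and let $\mbf x^0_\star$ be the solution nearest to $\mbf x^0$. For every consistent system and all partitions, we prove (see Theorem \ref{main})
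\begin{align*}
\E[\|\mbf{Ax}^k-\mbf b\|_2^2]&\le\frac{38\log(\rme/\delta)}{\delta}\left(1-\frac{2\alpha\delta\sigma_r^2}{\AF}\right)^k\|\mbf{Ax}^0-\mbf b\|_2^2,\\
\E[\|\mbf{Ax}^k-\mbf b\|_2^2]&\le\frac{4\AF}{\alpha\delta^{3/2}(k+1)}\|\mbf x^0-\mbf x^0_\star\|_2^2.
\end{align*}
The first bound enlarges the step size range of \cite[Theorem 11]{DS} and replaces $\sigma_r^{-4}$ by $\sigma_r^{-2}$ in the number of iterations, with no condition number in the prefactor. The second bound removes the symmetry assumption of \cite{DD2,SK} and lowers the exponent $3$ of \cite{SK} to $3/2$. We show that $3/2$ is optimal, even for relaxed RK (see Theorem \ref{lower}). Both upper bounds follow from one resolvent estimate in the trace norm (see Lemma \ref{resolvent}).

{\it Organization of this paper}. Section 2 recalls the algorithm and proves the upper bounds. Section 3 constructs the matching examples. Section 4 lists some remaining questions.

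{\it Notation}. We mostly follow \cite{DS}. We write $[m]=\{1,\ldots,m\}$, and $\mbf A_{\ci,\cj}$ for the submatrix with rows in $\ci$ and columns in $\cj$; a colon stands for all indices. The transpose, conjugate transpose and Moore--Penrose pseudoinverse of $\mbf M$ are $\mbf M^\rmt$, $\mbf M^*$ and $\mbf M^\dag$. Its spectral norm, Frobenius norm and trace norm (the sum of the singular values) are $\|\mbf M\|_2$, $\|\mbf M\|_\rmf$ and $\|\mbf M\|_*$. The symbol $\preceq$ denotes the positive semidefinite order. We assume $\mbf A\ne\mbf 0$ and set
$$\mbf P=\mbf A^\dag\mbf A,\qquad \mbf x_\star=\mbf A^\dag\mbf b,\qquad \mbf x^0_\star=(\mbf I-\mbf P)\mbf x^0+\mbf x_\star.$$
If (\ref{lineq}) is consistent, then $\|\mbf P(\mbf x-\mbf x_\star)\|_2$ is the distance from $\mbf x$ to the solution set.

\section{Convergence of the doubly stochastic block Gauss--Seidel algorithm}

Fix partitions $\{\ci_1,\ldots,\ci_s\}$ of $[m]$ and $\{\cj_1,\ldots,\cj_t\}$ of $[n]$. Let $\mathcal P$ be the set of pairs $(\ci_i,\cj_j)$ for which $\mbf A_{\ci_i,\cj_j}\ne\mbf 0$.

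\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} DSBGS \cite{DS}\\
\midrule
\quad Input: a step size $\alpha>0$ and a vector $\mbf x^0\in\R^n$\\
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw $(\ci,\cj)\in\mathcal P$ independently, with probability $\|\mbf A_{\ci,\cj}\|_\rmf^2/\AF$\\[1mm]
\qquad $\displaystyle\mbf x^k=\mbf x^{k-1}-\alpha\mbf G_k(\mbf{Ax}^{k-1}-\mbf b)$, \ where \ $\displaystyle\mbf G_k=\frac{\mbf I_{:,\cj}(\mbf A_{\ci,\cj})^\rmt(\mbf I_{:,\ci})^\rmt}{\|\mbf A_{\ci,\cj}\|_\rmf^2}$\\
\bottomrule
\end{tabular}
\end{center}

The choice $s=m$, $t=1$ gives RK with relaxation parameter $\alpha$, and the choice $s=m$, $t=n$ gives DSGS. Let $\mbf G$ have the law of $\mbf G_k$. Summing over the blocks gives $\E[\mbf G]=\mbf A^\rmt/\AF$. Define
$$\omega_0=\AF\,\|\E[\mbf G^\rmt\mbf{PG}]\|_2,\qquad \beta=\max_{(\ci,\cj)\in\mathcal P}\frac{\|\mbf A_{\ci,\cj}\|_2^2}{\|\mbf A_{\ci,\cj}\|_\rmf^2}\le1.$$
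Note that $\omega_0>0$, because $\E[\mbf{PG}]\ne\mbf 0$.

\begin{lemma}\label{omega}
It holds that
$$\omega_0\le\beta\min\Big\{t,\ r,\ \sigma_r^{-2}\sum_{j=1}^t\|\mbf A_{:,\cj_j}\|_2^2\Big\}.$$
\end{lemma}

\begin{proof}
The matrix $\AF\,\E[\mbf G^\rmt\mbf{PG}]$ is block diagonal with respect to the row partition. Its block indexed by $\ci$ is
\begin{equation}\label{block}
\sum_{\cj:\,(\ci,\cj)\in\mathcal P}\frac{\mbf A_{\ci,\cj}\mbf P_{\cj,\cj}(\mbf A_{\ci,\cj})^\rmt}{\|\mbf A_{\ci,\cj}\|_\rmf^2}.
\end{equation}
Hence $\omega_0\le\beta\sum_j\|\mbf P_{\cj_j,\cj_j}\|_2$. The three bounds follow from $\mbf P\preceq\mbf I$, $\tr\mbf P=r$ and $\sigma_r^2\mbf P\preceq\mbf A^\rmt\mbf A$, respectively.
\end{proof}

From now on $\omega$ is any number with $\omega\ge\omega_0$, for example $\omega=t\beta$. For $0<\alpha<2/\omega$ we set
$$\theta=\frac{\alpha\omega}2,\qquad \delta=1-\theta,\qquad \gamma=1-\frac{(2\alpha-\omega\alpha^2)\sigma_r^2}{\AF}.$$
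Let the columns of $\mbf V\in\R^{n\times r}$ be orthonormal right singular vectors for $\sigma_1,\ldots,\sigma_r$, so that $\mbf P=\mbf{VV}^\rmt$. Put
$$\mbf y^k=\mbf V^\rmt(\mbf x^k-\mbf x_\star),\qquad \mbf R_k=\mbf I-\alpha\mbf V^\rmt\mbf G_k\mbf{AV},\qquad \mbf B=\frac{\alpha}{\AF}\diag(\sigma_1^2,\ldots,\sigma_r^2).$$
Since $\mbf A(\mbf x^k-\mbf x_\star)=\mbf{AVy}^k$, we have
\begin{equation}\label{dictionary}
\|\mbf{Ax}^k-\mbf{Ax}_\star\|_2^2=\frac{\AF}{\alpha}(\mbf y^k)^\rmt\mbf{By}^k,\qquad \|\mbf y^0\|_2=\|\mbf x^0-\mbf x^0_\star\|_2.
\end{equation}
Moreover,
$$\E[\mbf R_k^\rmt\mbf R_k]=\mbf I-2\mbf B+\alpha^2(\mbf{AV})^\rmt\E[\mbf G^\rmt\mbf{PG}]\mbf{AV}\preceq\mbf I-2\mbf B+\alpha\omega\mbf B.$$
Thus, for a consistent system,
\begin{equation}\label{model}
\mbf y^k=\mbf R_k\mbf y^{k-1},\qquad \E[\mbf R]=\mbf I-\mbf B,\qquad \E[\mbf R^\rmt\mbf R]\preceq\mbf I-2\delta\mbf B,
\end{equation}
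where $\mbf R_1,\mbf R_2,\ldots$ are independent copies of a random matrix $\mbf R$.

\subsection{The resolvent of the second moment operator}\label{secres}

In this subsection we use only (\ref{model}). So $\mbf y^0$ is any fixed real vector, $\delta=1-\theta\in(0,1)$, $\mbf B$ is any real symmetric positive semidefinite matrix, and $\mbf R$ is any real random matrix satisfying (\ref{model}). After an orthogonal change of basis, $\mbf B$ is diagonal. Let
$$f_k=\E[(\mbf y^k)^\rmt\mbf{By}^k],\qquad \mbf Q=\mbf I-\mbf B=\diag(q_i),\qquad \mbf N=\mbf R-\mbf Q,\qquad \mbf S=\E[\mbf N^\rmt\mbf N].$$
From (\ref{model}) we get
\begin{gather}
\E[\|\mbf y^{k+1}\|_2^2]\le\E[\|\mbf y^k\|_2^2]-2\delta f_k,\label{energy}\\
\mbf 0\preceq\mbf S\preceq\mbf I-\mbf Q^2-2\delta\mbf B=2\theta\mbf B-\mbf B^2.\label{noise}
\end{gather}
In particular $\mbf B\preceq2\theta\mbf I$, and therefore
\begin{equation}\label{easy}
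f_k\le2\theta\|\mbf y^0\|_2^2,\qquad \sum_{k\ge0}f_k\le\frac{\|\mbf y^0\|_2^2}{2\delta}.
\end{equation}
On complex square matrices define the linear operators
$$\Phi(\mbf Y)=\E[\mbf{NYN}^\rmt],\qquad \ct(\mbf Y)=\E[\mbf{RYR}^\rmt]=\mbf{QYQ}+\Phi(\mbf Y).$$
By independence, $f_k=\tr(\mbf B\ct^k(\mbf X_0))$ with $\mbf X_0=\mbf y^0(\mbf y^0)^\rmt$. For a real symmetric $\mbf W\succeq\mbf 0$ we use the seminorm
$$[\mbf Y]_{\mbf W}=\|\mbf W^{1/2}\mbf Y\mbf W^{1/2}\|_*.$$
It satisfies $|\tr(\mbf{WY})|\le[\mbf Y]_{\mbf W}$, and $[\mbf Y]_{c\mbf W}=c[\mbf Y]_{\mbf W}$ for $c\ge0$.

We will estimate $f_k$ by a contour integral of the resolvent of $\ct$. This is the standard method for Ritt operators \cite{NZ}, whose connection with RK is discussed in \cite{DD2}. The idea of absorbing $\Phi$ in the trace norm comes from the perturbation theory of positive semigroups; see \cite{Davies,AR}. Two matrix inequalities are needed. The first is a standard form of the Cauchy--Schwarz inequality.

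\begin{lemma}\label{cs}
Let $\mbf Y$ be a complex square matrix.
\begin{itemize}
\item[\rm(i)] If $\mbf K$ is a complex matrix function on a measure space with $\int\mbf K^*\mbf K\preceq\mbf I$, then $\int\|\mbf{KYK}^\rmt\|_*\le\|\mbf Y\|_*$.
\item[\rm(ii)] If $\mbf W_1,\mbf W_2,\mbf W$ are real positive semidefinite matrices with $\mbf W_1+\mbf W_2\preceq\mbf W$, then $[\mbf Y]_{\mbf W_1}+[\mbf Y]_{\mbf W_2}\le[\mbf Y]_{\mbf W}$.
\item[\rm(iii)] $\|\Phi(\mbf Y)\|_*\le[\mbf Y]_{\mbf S}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the singular value decomposition, it suffices to prove (i) for $\mbf Y=\mbf{uv}^\rmt$ with complex unit vectors $\mbf u,\mbf v$. The integral is then $\int\|\mbf{Ku}\|_2\|\mbf{Kv}\|_2$, which is at most $1$ by the Cauchy--Schwarz inequality.

For (ii), let $\mbf W_\epsilon=\mbf W+\epsilon\mbf I$. Apply (i) to $\mbf W_\epsilon^{1/2}\mbf Y\mbf W_\epsilon^{1/2}$, with the counting measure on the two matrices $\mbf K_i=\mbf W_i^{1/2}\mbf W_\epsilon^{-1/2}$, and let $\epsilon\downarrow0$. For (iii), do the same with $\mbf W=\mbf S$ and the random matrix $\mbf K=\mbf N\mbf W_\epsilon^{-1/2}$.
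\end{proof}

The second is a version, for the Stein equation, of the matrix arithmetic--geometric mean inequality \cite{BD}; see \cite{JL} for related inequalities for accretive operators.

\begin{lemma}\label{stein}
Let $\mbf Q=\diag(q_i)$ be any real diagonal matrix, $w\in\mathbb C$ and $\phi\in\R$. If
$$\mbf D=\diag(d_i)=\cos\phi\,(|w|^2\mbf I-\mbf Q^2)+2\sin\phi\,(\im w)\mbf Q$$
is positive definite, then $[\mbf Y]_{\mbf D}\le\|w^2\mbf Y-\mbf{QYQ}\|_*$ for every complex $\mbf Y$.
\end{lemma}

\begin{proof}
Note that $d_i={\rm Re}\,(\rme^{-\rmi\phi}(w-q_i)(\bar w+q_i))$. Hence $w+q_i\ne0$, and the number
$$a_i=\rme^{-\rmi\phi}\frac{w-q_i}{w+q_i}$$
has real part $d_i/|w+q_i|^2>0$. For $u\ge0$ let $\mbf K(u)=\diag(\kappa_i(u))$, where
$$\kappa_i(u)=\frac{\sqrt{2d_i}}{w+q_i}\rme^{-a_iu}.$$
Since $(w+q_i)(w+q_j)(a_i+a_j)=2\rme^{-\rmi\phi}(w^2-q_iq_j)$, we have
$$\int_0^\infty|\kappa_i|^2\,du=1,\qquad \int_0^\infty\kappa_i\kappa_j\,du=\frac{\rme^{\rmi\phi}\sqrt{d_id_j}}{w^2-q_iq_j}.$$
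In matrix form, $\int_0^\infty\mbf K^*\mbf K\,du=\mbf I$ and
$$\int_0^\infty\mbf K(w^2\mbf Y-\mbf{QYQ})\mbf K^\rmt\,du=\rme^{\rmi\phi}\mbf D^{1/2}\mbf Y\mbf D^{1/2}.$$
The claim follows from Lemma \ref{cs}(i).
\end{proof}

In $\mbf D$, the gain from the term with $\sin\phi$ is of first order in $\phi$, while the loss from $\cos\phi$ is of second order. The slack $2\delta\mbf B$ in (\ref{noise}) therefore permits an angle of order $\sqrt\delta$. This leads to the following estimate.

\begin{lemma}\label{resolvent}
For $|\psi|\le\pi$ and $\eta>0$ let
$$g(\psi)=\tfrac13\min\{\sqrt\delta\,|\psi|,\ \delta\},\qquad \varrho=1+\eta-g(\psi),\qquad \zeta=\varrho\,\rme^{\rmi\psi}.$$
Then $\zeta-\ct$ is invertible, and $\delta[\mbf Y]_{\mbf B}\le\|\zeta\mbf Y-\ct(\mbf Y)\|_*$ for every complex $\mbf Y$.
\end{lemma}

\begin{proof}
Write $g=g(\psi)$ and $w=\sqrt\varrho\,\rme^{\rmi\psi/2}$. From $\varrho\ge2/3$ and $|\sin(\psi/2)|\ge|\psi|/\pi$ we get
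\begin{equation}\label{imw}
2|\im w|\ge|\psi|/2.
\end{equation}
So there is $\phi\in(-\pi/2,\pi/2)$ with $2\sin\phi\,\im w=g$ and $|\sin\phi|\le\frac23\sqrt\delta$; we take $\phi=0$ if $\psi=0$. Then $\cos\phi\ge2/3$, and
$$1-\cos\phi=\frac{\sin^2\phi}{1+\cos\phi}\le\frac\delta3.$$
Since $\mbf I-\mbf Q^2\preceq2\mbf B$ and $0\le g\le\delta/3$, the matrix $\mbf D$ of Lemma \ref{stein} satisfies
\begin{align*}
\mbf D-(\mbf I-\mbf Q^2)&=(\eta-g)\cos\phi\,\mbf I-(1-\cos\phi)(\mbf I-\mbf Q^2)+g(\mbf I-\mbf B)\\
&\succeq\eta\cos\phi\,\mbf I-\big(2(1-\cos\phi)+g\big)\mbf B\\
&\succeq\tfrac23\eta\mbf I-\delta\mbf B.
\end{align*}
By (\ref{noise}), $\mbf D\succeq\mbf S+\delta\mbf B+\frac23\eta\mbf I$. In particular $\mbf D$ is positive definite, and
\begin{align*}
\|\Phi(\mbf Y)\|_*+\delta[\mbf Y]_{\mbf B}+\tfrac23\eta\|\mbf Y\|_*
&\le[\mbf Y]_{\mbf D}&&\text{(by Lemma \ref{cs})}\\
&\le\|\zeta\mbf Y-\mbf{QYQ}\|_*&&\text{(by Lemma \ref{stein})}\\
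&\le\|\zeta\mbf Y-\ct(\mbf Y)\|_*+\|\Phi(\mbf Y)\|_*.
\end{align*}
Cancelling $\|\Phi(\mbf Y)\|_*$ proves the inequality. It also shows that $\zeta-\ct$ is injective, hence invertible.
\end{proof}

\begin{lemma}\label{core}
Under {\rm(\ref{model})}, for every $k\ge0$,
$$f_k\le\frac{4\|\mbf y^0\|_2^2}{\delta^{3/2}(k+1)}\qquad\text{and}\qquad f_k\le\frac{19\log(\rme/\delta)}{\delta}f_0.$$
\end{lemma}

\begin{proof}
Put $K=k+1$ and fix $\eta>0$. As $\psi$ runs over $[-\pi,\pi]$, the point $\zeta(\psi)$ of Lemma \ref{resolvent} traces a simple closed curve. That lemma applies to every point on or outside the curve, so the curve encloses the spectrum of $\ct$. With $\mbf Y(\psi)=(\zeta(\psi)-\ct)^{-1}(\mbf X_0)$, Cauchy's formula gives
$$f_k=\frac1{2\pi\rmi}\int_{-\pi}^\pi\zeta(\psi)^k\tr(\mbf{BY}(\psi))\,\zeta'(\psi)\,d\psi.$$
Except at finitely many points, $|g'|\le1/3\le\varrho/2$, and so $|\zeta'|\le\sqrt5\varrho/2$. Also $\varrho\le\rme^{\eta-g}$. Hence
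\begin{equation}\label{contour}
f_k\le\frac{\sqrt5\,\rme^{K\eta}}{4\pi}\int_{-\pi}^\pi\rme^{-Kg(\psi)}[\mbf Y(\psi)]_{\mbf B}\,d\psi.
\end{equation}

{\it The first bound}. Let $z=\delta^{3/2}K$. If $z\le2$, the bound follows from (\ref{easy}). Suppose $z>2$. Lemma \ref{resolvent} gives $[\mbf Y(\psi)]_{\mbf B}\le\|\mbf y^0\|_2^2/\delta$. Let $\eta\downarrow0$ in (\ref{contour}) and use $\rme^{-u/3}\le5/u^2$ for $u>0$. This gives
$$f_k\le\frac{\sqrt5}{2\pi\delta}\left(\frac3{\sqrt\delta K}+\pi\rme^{-\delta K/3}\right)\|\mbf y^0\|_2^2\le\left(\frac{1.1}{z}+\frac{5.6}{z^2}\right)\|\mbf y^0\|_2^2\le\frac4z\|\mbf y^0\|_2^2.$$

{\it The second bound}. Take $\eta=1/K$. Assume first that $\mbf y^0$ is supported on $\mathcal L=\{i:q_i\ge0\}$. We apply Lemma \ref{stein} to $\mbf Q_{\mathcal L,\mathcal L}$, with $w=\sqrt\varrho\,\rme^{\rmi\psi/2}$ and with $\phi=\pm\pi/4$ chosen so that $\sin\phi\,\im w\ge0$. Then $\sqrt2d_i=\varrho-q_i^2+2|\im w|q_i$ is concave in $q_i\in[0,1]$. By (\ref{imw}) and $g\le\min\{1,|\psi|\}/3$,
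$$\sqrt2d_i\ge\min\{\varrho,\ \eta-g+2|\im w|\}\ge\eta+|\psi|/6.$$
So every $\mbf Z$ supported on $\mathcal L\times\mathcal L$ satisfies
$$(\eta+|\psi|/6)\|\mbf Z\|_*\le\sqrt2\,\|\zeta\mbf Z-\mbf{QZQ}\|_*.$$
It follows that $\zeta\mbf Y_0-\mbf{QY}_0\mbf Q=\mbf X_0$ has a solution $\mbf Y_0$ supported on $\mathcal L\times\mathcal L$. Since $\mbf B$ commutes with $\mbf Q$, the choice $\mbf Z=\mbf B^{1/2}\mbf Y_0\mbf B^{1/2}$ gives
$$[\mbf Y_0]_{\mbf B}\le\frac{\sqrt2f_0}{\eta+|\psi|/6}.$$
Next, $(\zeta-\ct)(\mbf Y(\psi)-\mbf Y_0)=\Phi(\mbf Y_0)$, and $\|\Phi(\mbf Y_0)\|_*\le2\theta[\mbf Y_0]_{\mbf B}$ by Lemma \ref{cs} and (\ref{noise}). Lemma \ref{resolvent} now yields
$$[\mbf Y(\psi)]_{\mbf B}\le\Big(1+\frac{2\theta}\delta\Big)[\mbf Y_0]_{\mbf B}\le\frac{2\sqrt2f_0}{\delta(\eta+|\psi|/6)}.$$
Insert this in (\ref{contour}), use $g(\psi)\ge\delta|\psi|/(3\pi)$, and substitute $u=K|\psi|/6$. With $a=2\delta/\pi$ we obtain
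$$f_k\le\frac{6\sqrt{10}\,\rme}{\pi\delta}f_0\int_0^\infty\frac{\rme^{-au}}{1+u}\,du.$$
By parts, the integral equals $\int_0^\infty a\rme^{-au}\log(1+u)\,du$. By Jensen's inequality this is at most $\log(1+1/a)\le\log(\rme/\delta)$. Thus $f_k\le Cf_0$ with $C=17\log(\rme/\delta)/\delta$.

If instead $\mbf y^0$ vanishes on $\mathcal L$, then $\|\mbf y^0\|_2^2\le f_0$, and (\ref{easy}) gives $f_k\le2f_0$. A general $\mbf y^0$ is the sum of one vector of each kind, and $f_0=f_0'+f_0''$ splits accordingly. Since $\sqrt{f_k}$ is a seminorm of $\mbf y^0$,
$$f_k\le\Big(\sqrt{Cf_0'}+\sqrt{2f_0''}\Big)^2\le(C+2)f_0\le\frac{19\log(\rme/\delta)}{\delta}f_0.$$
This proves the lemma.
\end{proof}

\subsection{The convergence of the expected norms of the error and the residual}

The main result concerns {\it consistent} linear systems of {\it any rank}.

\begin{theorem}\label{main}
Suppose that $\mbf{Ax}=\mbf b$ is consistent, $\omega\ge\omega_0$ and $0<\alpha<2/\omega$. For every $\mbf x^0\in\R^n$ and every $k\ge0$, the iterates of {\rm DSBGS} satisfy
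\begin{align}
\E[\|\mbf P(\mbf x^k-\mbf x_\star)\|_2^2]&\le\gamma^k\|\mbf x^0-\mbf x^0_\star\|_2^2,\label{b1}\\
\E[\|\mbf{Ax}^k-\mbf b\|_2^2]&\le\frac{38\log(\rme/\delta)}{\delta}\,\gamma^k\|\mbf{Ax}^0-\mbf b\|_2^2,\label{b2}\\
\E[\|\mbf{Ax}^k-\mbf b\|_2^2]&\le\min\left\{1,\frac2{\theta\delta^{3/2}(k+1)}\right\}\omega\AF\|\mbf x^0-\mbf x^0_\star\|_2^2.\label{b3}
\end{align}
\end{theorem}

\begin{proof}
Let $\mu=\alpha\sigma_r^2/\AF$ be the smallest eigenvalue of $\mbf B$. Then $\gamma=1-2\delta\mu$, and $0\le\gamma<1$ because $0<\mu\le2\theta$. Since $f_k\ge\mu\E[\|\mbf y^k\|_2^2]$, inequality (\ref{energy}) gives (\ref{b1}). The bound (\ref{b3}) follows from (\ref{dictionary}), (\ref{easy}), the first bound of Lemma \ref{core}, and $\alpha=2\theta/\omega$.

For (\ref{b2}), let $j=\lfloor1/(4\delta\mu)\rfloor$. Bernoulli's inequality gives $\gamma^i\ge1/2$ for $0\le i\le j$. If $k\le j$, then (\ref{b2}) follows from the second bound of Lemma \ref{core}. If $k>j$, condition on $\mbf y^{k-j}$ and apply the first bound of Lemma \ref{core} to the last $j$ steps. By (\ref{b1}),
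$$f_k\le\frac{4\gamma^{k-j}}{\delta^{3/2}(j+1)}\|\mbf y^0\|_2^2\le\frac{32}{\sqrt\delta}\,\gamma^k\mu\|\mbf y^0\|_2^2\le\frac{32}{\sqrt\delta}\,\gamma^kf_0.$$
Together with (\ref{dictionary}), this proves (\ref{b2}).
\end{proof}

\begin{remark}
For $\alpha=1/\omega$ the two residual bounds give
$$\E[\|\mbf{Ax}^k-\mbf b\|_2^2]\le\min\left\{129\Big(1-\frac{\sigma_r^2}{\omega\AF}\Big)^k\|\mbf{Ax}^0-\mbf b\|_2^2,\ \frac{12\,\omega\AF}{k+1}\|\mbf x^0-\mbf x^0_\star\|_2^2\right\}.$$
The choice $\omega=t\beta$ needs no knowledge of $r$ or $\sigma_r$. For RK with $\alpha=1$, the second bound is known with the smaller constant $3$ \cite{DD2}.
\end{remark}

\begin{remark}
The convergence factors in \cite[Theorem 11]{DS} and, without momentum, in \cite[Theorem 4.10]{HX} are
$$1-\frac{2\alpha\sigma_r^2}{\AF}+\frac{\alpha^2\beta\Lambda}{\AF}\qquad\text{and}\qquad 1-\frac{2\alpha\sigma_r^2}{\AF}+\alpha^2\|\E[\mbf G^\rmt\mbf A^\rmt\mbf{AG}]\|_2.$$
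Here $\Lambda=\AF$ if $t=n$, and $\Lambda=t\max_j\|\mbf A_{:,\cj_j}\|_2^2$ otherwise. Both results have prefactor $1$ and require the factor to be less than $1$. For $\omega=\omega_0$, neither factor is smaller than $\gamma$, by Lemma \ref{omega} and $\sigma_r^2\mbf P\preceq\mbf A^\rmt\mbf A$. For DSGS, the best factor in \cite[Theorem 11]{DS} is $1-\sigma_r^4/\|\mbf A\|_\rmf^4$, whereas (\ref{b2}) with $\omega=r$ gives $1-\sigma_r^2/(r\AF)$.

The bound (\ref{b1}) is elementary. Its proof is that of \cite[Theorem 8]{DS} with the projector $\mbf P$ inserted. For full column rank, or for $t=1$, it is contained in \cite[Theorems 4.5 and 4.7]{HX}. Used alone, it gives (\ref{b2}) only with the unbounded prefactor $\sigma_1^2/\sigma_r^2$.
\end{remark}

\begin{remark}
The proof uses only that the $\mbf G_k$ are independent and identically distributed, with mean $\mbf A^\rmt/\AF$ and $\omega_0<\infty$. So Theorem \ref{main} also holds for the general pseudoinverse-free method without momentum in \cite{HX}, including its Gaussian variants.
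\end{remark}

For {\it inconsistent} systems one more term appears. It too is free of the condition number.

\begin{theorem}\label{incons}
Let $\mbf b\in\R^m$ be arbitrary, $\omega\ge\omega_0$ and $0<\alpha<2/\omega$. Let $U_k$ be the smaller of the right-hand sides of {\rm(\ref{b2})} and {\rm(\ref{b3})}, with $\mbf b$ replaced by $\mbf{Ax}_\star$. Then the iterates of {\rm DSBGS} satisfy
$$\big(\E[\|\mbf{Ax}^k-\mbf{Ax}_\star\|_2^2]\big)^{1/2}\le\sqrt{U_k}+\sqrt{\theta/\delta}\,\|\mbf b-\mbf{Ax}_\star\|_2.$$
\end{theorem}

\begin{proof}
Let $\mbf z=\mbf b-\mbf{Ax}_\star$ and $\bm\xi_k=\alpha\mbf V^\rmt\mbf G_k\mbf z$. Since $\mbf A^\rmt\mbf z=\mbf 0$, we have $\E[\bm\xi_k]=\mbf 0$. Also $\E[\|\bm\xi_k\|_2^2]\le\alpha^2\omega\|\mbf z\|_2^2/\AF$. The recursion is now $\mbf y^k=\mbf R_k\mbf y^{k-1}+\bm\xi_k$, so
$$\mbf y^k=\mbf R_k\cdots\mbf R_1\mbf y^0+\mbf v,\qquad \mbf v=\sum_{j=1}^k\mbf R_k\cdots\mbf R_{j+1}\bm\xi_j.$$
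The first term is the one generated by the consistent system $\mbf{Ax}=\mbf{Ax}_\star$, and Theorem \ref{main} applies to it. In $\E[\mbf v^\rmt\mbf{Bv}]$, a cross term with indices $i<j$ vanishes, because $\bm\xi_i$ has mean zero and is independent of all the other factors. The $j$th diagonal term is the mean of $f_{k-j}$ over an independent initial vector with the law of $\bm\xi_1$. By (\ref{easy}),
$$\frac{\AF}\alpha\E[\mbf v^\rmt\mbf{Bv}]\le\frac{\AF}{\alpha}\cdot\frac{\E[\|\bm\xi_1\|_2^2]}{2\delta}\le\frac\theta\delta\|\mbf z\|_2^2.$$
The result follows from (\ref{dictionary}) and Minkowski's inequality.
\end{proof}

\section{Worst-case examples}

In this section $\omega=\omega_0$, and all examples are analyzed by proof rather than by computation.

\subsection{The optimality of the sublinear bound}

By (\ref{easy}), the average of $f_0,\ldots,f_k$ is at most $\|\mbf y^0\|_2^2/(2\delta(k+1))$. The next theorem shows that the extra factor $\delta^{-1/2}$ for the last iterate cannot be avoided.

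\begin{theorem}\label{lower}
Let $\delta\in(0,1)$, $\theta=1-\delta$ and $c=1/5000$.
\begin{itemize}
\item[\rm(i)] For every $k\ge0$ there are a consistent system, partitions with $t=1$, and $\mbf x^0\ne\mbf x^0_\star$ such that {\rm DSBGS} with $\alpha=2\theta/\omega_0$ satisfies
$$\E[\|\mbf{Ax}^k-\mbf b\|_2^2]\ge c\min\left\{1,\frac1{\theta\delta^{3/2}(k+1)}\right\}\omega_0\AF\|\mbf x^0-\mbf x^0_\star\|_2^2.$$
\item[\rm(ii)] There are an integer $k$, a consistent system, and $\mbf x^0\ne\mbf x^0_\star$ such that {\rm RK} with $\alpha=2\theta$ satisfies
$$\E[\|\mbf{Ax}^k-\mbf b\|_2^2]\ge\frac{c}{\theta\delta^{3/2}(k+1)}\AF\|\mbf x^0-\mbf x^0_\star\|_2^2.$$
\end{itemize}
\end{theorem}

In the examples, the error travels slowly down a tree and produces a large residual only when it reaches a leaf. The arrival time is a sum of many independent waiting times, so it is concentrated near $k$.

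\begin{proof}
We always take $t=1$, $\mbf b=\mbf 0$, and a unit vector $\mbf x^0$ with $\mbf{Ax}^0\ne\mbf 0$. Thus $0<\|\mbf x^0-\mbf x^0_\star\|_2\le1$. The row blocks have the form $\sqrt{p_i}\,\mbf O_i$, where the weights $p_i>0$ sum to $1$ and each $\mbf O_i$ has the same number $\ell$ of orthonormal rows. Then $\AF=\ell$, and $\omega_0=1/\ell$ by (\ref{block}). So $\omega_0\AF=1$, and
\begin{equation}\label{proj}
\mbf x^j=(\mbf I-2\theta\mbf O_i^\rmt\mbf O_i)\mbf x^{j-1}\quad\text{with probability }p_i.
\end{equation}
The case $\ell=1$ is RK.

{\it Step 1: a diagonal example}. Let $p=\frac18\min\{1,1/(\theta(k+1))\}$, $\mbf A=\diag(\sqrt p,\sqrt{1-p})$, $\ell=1$ and $\mbf x^0=(1,0)^\rmt$. Then
$$\E[\|\mbf{Ax}^k\|_2^2]=p(1-4\theta\delta p)^k\ge p/2.$$
This proves (i) when $\delta>1/8$ or $k<4$. Choosing $k\ge1/\theta$, it also proves (ii) when $\delta>1/8$. From now on $\delta\le1/8$.

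{\it Step 2: the tree}. Let $\lambda\in(0,1/2]$, and let $h,L,k,d$ be positive integers with
\begin{equation}\label{param}
h\le\frac1{8\delta},\qquad L=\frac h\lambda,\qquad k\ge2\sqrt h\,L,\qquad d\ge\frac{60\sqrt h\,k}{L}.
\end{equation}
Then $L\le k/2$ and $h\le k/4$. Put $p=h/k$. Take the complete rooted tree of height $h$ in which every internal vertex has $d$ children. There is one unknown for each vertex $u$, with coordinate vector $\mbf e_u$, and $\mbf x^0$ is the coordinate vector of the root. An edge $\{u,v\}$ gives the row $(\mbf e_u-\mbf e_v)^\rmt/\sqrt2$, and a leaf $v$ gives the row $\mbf e_v^\rmt$. Suppose that these rows are divided into blocks so that:
\begin{itemize}
\item the rows in a block have disjoint supports;
\item each edge row lies in a block of weight $p/d$, and each leaf row lies in a block of weight $\lambda$;
\item the total weight of the blocks is at most $1$.
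\end{itemize}
Two such divisions are given in Step 4. We pad the blocks to a common size with coordinate vectors of new unknowns. Any remaining weight goes to one more block made of such vectors. We claim that
\begin{equation}\label{claim}
\E[\|\mbf{Ax}^k\|_2^2]\ge\frac{h^{3/2}}{60k}.
\end{equation}

In (\ref{proj}), a selected edge row maps the pair of entries $(x_u,x_v)$ to $(\delta x_u+\theta x_v,\ \theta x_u+\delta x_v)$. A selected leaf row multiplies $x_v$ by $1-2\theta$. Place a token at the root. Move it to a child whenever the selected block contains the edge from its position to that child. The $d$ edges below a vertex lie in different blocks. So, until it reaches a leaf, the token moves with probability $p$ at each step, whatever the past. Let $T$ be the time at which it reaches a leaf. Let $M$ be the number of steps in $(T,k]$ at which the row of that leaf is selected.

Let $\mathcal E$ be the event that, in one of the first $k$ steps, the selected block contains the edge from the current position of the token to its parent. Then $\Pr(\mathcal E)\le kp/d=h/d$. Outside $\mathcal E$, induction on the first $k$ steps shows that all entries strictly below the token are zero. It also shows that the entry at the token is multiplied by $\theta$ at each move, is multiplied by $1-2\theta$ when its leaf row is selected, and is otherwise unchanged. Define
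$$Z=\theta^{2h}(1-2\theta)^{2M}\,\mbf 1_{\{T\le k\}}\in[0,1].$$
Outside $\mathcal E$, the leaf rows alone give $\|\mbf{Ax}^k\|_2^2\ge\lambda Z$. Hence
\begin{equation}\label{token}
\E[\|\mbf{Ax}^k\|_2^2]\ge\lambda(\E[Z]-h/d).
\end{equation}

{\it Step 3: proof of {\rm(\ref{claim})}}. Given $T=j\le k$, the variable $M$ is binomial with parameters $k-j$ and $\lambda$. For $k-L<j\le k$, Bernoulli's inequality gives
$$\E[Z\mid T=j]=\theta^{2h}(1-4\lambda\theta\delta)^{k-j}\ge(1-2h\delta)(1-4h\delta)\ge\frac38.$$
We have $\Pr(T=j)=\binom{j-1}{h-1}p^h(1-p)^{j-h}$. In particular $\Pr(T=k)=(h/k)\Pr(X=h)$, where $X$ is binomial with parameters $k$ and $p$. The mean and the mode of $X$ equal $h$, and its variance is at most $h$. By Chebyshev's inequality, the interval $(h-2\sqrt h,h+2\sqrt h)$ has probability at least $3/4$. It contains at most $5\sqrt h$ integers. Therefore
$$\Pr(T=k)\ge\frac{3\sqrt h}{20k}.$$
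For $k-L<j<k$ we have $j-h+1\ge k/4$, and so
$$\frac{\Pr(T=j+1)}{\Pr(T=j)}=1+\frac{p(k-j)-1}{j-h+1}\le1+\frac{4h(k-j)}{k^2}.$$
The product of these upper bounds is at most $\exp(2hL^2/k^2)\le\rme^{1/2}$. Thus $\Pr(T=j)\ge\rme^{-1/2}\Pr(T=k)$ for $k-L<j\le k$, and
$$\E[Z]\ge\frac38\cdot L\rme^{-1/2}\cdot\frac{3\sqrt h}{20k}\ge\frac{L\sqrt h}{30k}.$$
By (\ref{param}), $h/d\le L\sqrt h/(60k)$. Now (\ref{token}) and $\lambda L=h$ give (\ref{claim}).

{\it Step 4: the blocks}. For (i), with $k\ge4$, take
$$\lambda=\frac12,\qquad h=\Big\lfloor\min\Big\{\frac1{8\delta},\Big(\frac k4\Big)^{2/3}\Big\}\Big\rfloor,\qquad L=2h,$$
and $d$ large enough for (\ref{param}). Put all leaf rows in one block. Number the children of each vertex from $1$ to $d$. Group the edges by the number of the child and the parity of the depth of the parent. This gives at most $2d$ groups of disjoint edges, so the total weight is at most $2p+1/2\le1$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, (\ref{claim}) gives
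$$\E[\|\mbf{Ax}^k\|_2^2]\ge\frac1{3840}\min\Big\{1,\frac1{\delta^{3/2}k}\Big\}.$$
As $\theta\ge7/8$, this proves (i).

For (ii), let each row be a block of its own, and take
$$h=\Big\lfloor\frac1{8\delta}\Big\rfloor,\qquad d=180h,\qquad \lambda=\frac1{2d^h},\qquad L=2hd^h,\qquad k=\lceil2\sqrt h\,\rceil L.$$
Then $k\le3\sqrt hL$, so (\ref{param}) holds. The leaf rows have total weight $1/2$. There are at most $2d^h$ edges and $p\le\lambda$, so the edge rows have total weight at most $1/d\le1/2$. By (\ref{claim}), $\E[\|\mbf{Ax}^k\|_2^2]\ge1/(3840\,\delta^{3/2}k)$, which proves (ii).
\end{proof}

\begin{remark}
Consider SGD with step size $\alpha\in(0,2)$ on random losses $\frac12\mbf y^\rmt\mbf{Hy}$, where $\mbf 0\preceq\mbf H\preceq\mbf I$. After a translation and a scaling, this is the quadratic setting of \cite{SK}. It satisfies (\ref{model}) with $\mbf R=\mbf I-\alpha\mbf H$, $\mbf B=\alpha\E[\mbf H]$ and $\delta=1-\alpha/2$. The expected excess risk is $f_k/(2\alpha)$, and the iterations (\ref{proj}) belong to this class. By (\ref{easy}), Lemma \ref{core} and the proof of Theorem \ref{lower}, the worst-case excess risk over $\|\mbf y^0\|_2\le1$ is, up to absolute constants,
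$$\min\Big\{1,\ \frac1{\alpha(2-\alpha)^{3/2}(k+1)}\Big\}.$$
This determines the dependence on the step size asked for in \cite{SK}, for quadratic losses under interpolation.
\end{remark}

\subsection{The step size range and the exponential bound}

Apply DSGS to a consistent system whose matrix has no zero entries. Every block (\ref{block}) then equals $\tr\mbf P=r$. So $\omega_0=r$, and for every $\alpha>0$,
$$\E[\|\mbf y^{k+1}\|_2^2]=\E[\|\mbf y^k\|_2^2]-(2-\alpha r)f_k.$$
For $\alpha\ge2/r$ this sequence is nondecreasing. Hence, for every such matrix and every $\mbf x^0$ that is not a solution, the residual tends to zero in mean square if and only if $\alpha<2/\omega_0$. If in addition $\sigma_1=\sigma_r$, then $\E[\|\mbf{Ax}^k-\mbf b\|_2^2]=\gamma^k\|\mbf{Ax}^0-\mbf b\|_2^2$. So the factor $\gamma$ in (\ref{b2}) is attained.

The prefactor in (\ref{b2}) must grow as $\delta\to0$. To see this, apply RK with $\alpha=2\theta$ to
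$$\mbf A=\begin{bmatrix}\sqrt{p/2}&-\sqrt{p/2}\\0&\sqrt{1-p}\end{bmatrix},\qquad \mbf b=\mbf 0,\qquad \mbf x^0=\begin{bmatrix}1\\0\end{bmatrix},$$
and let $k=\lceil1/(8\delta)\rceil$. With probability $kp(1-p)^{k-1}$, the first row is selected exactly once in $k$ steps. In that case the square of the second entry of $\mbf x^k$ is at least $\theta^2(1-4\theta\delta)^{k-1}\ge\theta^2/2$. Since $\|\mbf{Ax}^0\|_2^2=p/2$,
$$\liminf_{p\downarrow0}\frac{\E[\|\mbf{Ax}^k\|_2^2]}{\|\mbf{Ax}^0\|_2^2}\ge k\theta^2\ge\frac{\theta^2}{8\delta}.$$
Thus the order of the prefactor is optimal up to the factor $\log(\rme/\delta)$.

\section{Concluding remarks}

We have bounded the expected squared residual of DSBGS for every rank, every pair of partitions and every step size below $2/\omega_0$. The sublinear bound (\ref{b3}) matches the worst case up to an absolute constant, for all $k$ and all such step sizes. The exponential bound (\ref{b2}) has a convergence factor that is attained, but we have not determined the exact order of its prefactor, which lies between $1/\delta$ and $\log(\rme/\delta)/\delta$. The experiments in \cite{DS} indicate that particular block partitions tolerate much larger steps than the worst case allows, and we prove no convergence for $\alpha\ge2/\omega_0$. Our method relies on linearity, so the question of \cite{SK} for general smooth convex losses is not settled here.

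\end{document}
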